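# Square-Root Routing from Every Initialization: Global Geometry of Router Optimization in Hard-Routed MoEs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The router of a sparse mixture of experts (MoE) has to discover a good partition of the inputs. For piecewise linear regression, a recent analysis shows that the routing loss is cubic near the correct partition, where signed square-root gradient steps converge geometrically. That guarantee requires an almost correct initialization, exactly as many experts as target segments, and no momentum. We remove all three requirements. For a convex or concave target with $N$ segments and any $K\ge N$ experts, square-root routing (***SR***) converges geometrically from **every** initial partition, for every momentum $\beta\in[0,1)$ and an explicit constant learning rate. Gradient descent with small steps keeps a loss of $\Omega(t^{-3})$ from every non-optimal start. The geometric phase of ***SR*** follows a transient that is at most doubly exponential in $K$, and we prove a matching doubly exponential lower bound. For targets that bend in both directions, an open set of initializations can fail. A sufficiently overparameterized random initialization removes both the failures and the transient, for every target. The convergence results extend to high-dimensional inputs with a fixed routing direction.

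## 1 INTRODUCTION

A sparse MoE increases its capacity by sending each input to only a few experts (Jacobs et al., 1991; Shazeer et al., 2017). At the start of training the router has no knowledge of the right assignment, so its decision boundaries may have far to travel.

Anonymous (2027) studies the end of this process for a continuous piecewise linear target, with affine experts refitted by least squares after every router step. The loss is locally cubic, so gradient descent (`GD`) reduces it at rate $t^{-3}$. Theorem 3 and Proposition 1 of that paper show that taking the signed square root of the gradient gives geometric convergence. Both results start with one boundary in a small neighborhood of each true boundary. Neither covers the momentum used in that paper's practical algorithm ***SR***, whose analysis is left as future work. We therefore ask:

*Does square-root routing find the correct partition from an arbitrary start?*
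*How long can this take, and what do momentum and additional experts change?*

**A global view of routing geometry.** Far from the optimum, one expert may cover many kinks of the target while several others share a single segment. A local expansion cannot describe such states. We use an order structure instead. An expert that fits its region exactly produces no gradient that would shrink that region. Its boundaries can then come to rest only when the neighboring experts are exact too. For convex targets, exactness spreads in this way to all experts.

**From geometry to convergence.** The square root is not Lipschitz at zero, and momentum can carry a boundary against its gradient. We therefore do not use the loss as a Lyapunov function. A barrier inequality limits overshoot, and a sequence of nested time windows makes the spreading argument quantitative.

**Contributions.**

- We prove cubic bounds on the loss at every partition (Theorem 1). Our main result is global geometric convergence of ***SR*** for convex or concave targets, with momentum and with any $K\ge N$ (Theorem 2). Theorem 3 gives an explicit asymptotic rate when $K=N$.
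- For arbitrary targets, we prove geometric convergence from the first step under an overparameterized grid or random initialization (Theorem 4).
- We show that neither the doubly exponential transient nor the shape assumption can be removed from Theorem 2 (Theorem 5).

## 2 RELATED WORK

**Theory of routing.** The closest work is Anonymous (2027), from which we take the model, the gradient formula and the algorithm. Rastegar (2026) transfers landscape properties from hard to low-temperature soft routing, assuming that the hard problem is well behaved. Kim & Lee (2023) prove local linear convergence for max-affine regression, where the experts themselves determine the partition.

**Power transforms of the gradient.** Componentwise signed powers define the Powerball method (Yuan et al., 2016). Rescaled gradient descent (Wilson et al., 2019) and Hamiltonian descent (Maddison et al., 2018) obtain linear rates at degenerate minima under convexity or gradient-domination hypotheses, together with growth conditions. ***SR*** is a Hamiltonian descent scheme whose kinetic energy has power $3/2$. Bai et al. (2026) prove local linear convergence of Adam without its offset on even monomials. Like them, we use a scale-free ratio to identify an asymptotic rate. Our global argument assumes neither convexity nor gradient domination of the loss.

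**Free-knot approximation.** The routing objective is the error of a discontinuous least-squares fit with movable nodes. Baines (1994) gives a node-moving algorithm for such fits, and Tourigny & Baines (1997) prove its convergence under assumptions on the target. Gayle & Wolfe (1996) give a globally convergent $L^1$ algorithm for certain generalized convex targets. For continuous splines, Barrow et al. (1978) show that convexity of the target does not ensure a unique best approximation. These works do not treat square-root or momentum dynamics. Our residual estimates use the classical representation of a least-squares fit as an average of interpolants (Jacobi, 1841).

## 3 GLOBAL BOUNDARY GEOMETRY AND CONVERGENCE ANALYSIS

We define the model in §3.1, treat convex and concave targets in §3.2, and treat arbitrary targets and high-dimensional inputs in §3.3.

### 3.1 Problem Setup and Preliminaries

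We rescale the input range to $[0,1]$ and write $y_+=\max\{y,0\}$.

**Assumption 1 (Input density).** *The density $p$ is continuous and $0<p_{\min}\le p\le p_{\max}$.*

**Assumption 2 (Continuous target).** *For some $N\ge2$ and $0=s_0<s_1<\dots<s_N=1$,*
$$f^\star(x)=d_0+d_1x+\sum_{k=1}^{N-1}\alpha_k(x-s_k)_+,\qquad \alpha_k\neq0 .$$

We call $s_1,\dots,s_{N-1}$ the *kinks*. The target is convex or concave exactly when all $\alpha_k$ have the same sign, which is automatic for $N=2$. Set
$$\ell=\min_k(s_{k+1}-s_k),\qquad \alpha_{\min}=\min_k|\alpha_k|,\qquad V=\sum_k|\alpha_k|,$$
$$\kappa=p_{\max}/p_{\min},\qquad M=\sqrt{p_{\max}},\qquad \mu=\sqrt{p_{\min}}/\kappa^2 .$$

**Expert fitting.** A *partition* is a vector $\boldsymbol b$ with $0=b_0<b_1<\dots<b_K=1$, where $K\ge2$. Expert $j$ is the least-squares affine fit $\widehat h_j$ of $f^\star$ on the *cell* $I_j=[b_{j-1},b_j]$. The routing loss is
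$$F(\boldsymbol b)=\sum_{j=1}^K\int_{I_j}(f^\star-\widehat h_j)^2p\,dx .$$
The derivatives with respect to the expert coefficients vanish at the fit. Hence, for $1\le j<K$,
$$\partial_jF=p(b_j)\Big[(f^\star-\widehat h_j)(b_j)^2-(f^\star-\widehat h_{j+1})(b_j)^2\Big].\tag{1}$$
Boundaries and kinks need not be paired, so we measure error by
$$D(\boldsymbol b)=\max_{1\le k<N}\ \min_{0\le j\le K}|s_k-b_j| .$$

**Boundary optimization.** We analyze ***SR*** with exact gradients and a constant learning rate, without clipping or a numerical offset. The case $\beta=0$ is the `SqrtGD` of Anonymous (2027).

> **Algorithm 1** Square-root routing with momentum
>
> **Require:** a partition $\boldsymbol b^0$, $\eta>0$, $\beta\in[0,1)$. Set $\boldsymbol u^{-1}=0$.
> For $t=0,1,\dots$, refit the experts and update componentwise:
> $$\boldsymbol u^t=\beta\boldsymbol u^{t-1}+(1-\beta)\nabla F(\boldsymbol b^t),\qquad \boldsymbol b^{t+1}=\boldsymbol b^t-\eta\operatorname{sgn}(\boldsymbol u^t)\sqrt{|\boldsymbol u^t|}.$$

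Write $D_t=D(\boldsymbol b^t)$ and
$$\gamma=1-\beta,\qquad\theta=\eta MV,\qquad \lambda=\tfrac18\sqrt\gamma\,\eta\mu\alpha_{\min},\qquad \Lambda=1/(\lambda\ell).$$

**Assumption 3 (Learning rate).** *If $\beta=0$, then $\theta<1$. If $\beta>0$, then $\theta\le\gamma/9$.*

Under this condition every iterate is again a partition (Lemma 3), so no projection is needed. For $N=2$, $\beta=0$ and uniform inputs, it is the full learning-rate range of Theorem 3 in Anonymous (2027). Assumptions 1 and 2 are in force throughout, and Assumption 3 applies to every statement about ***SR***.

### 3.2 The Global Cubic Geometry and Convergence

**Theorem 1 (Global cubic geometry).** *At every partition,*
$$\frac{p_{\min}\alpha_{\min}^2}{24}\min\{D,\ell\}^3\le F\le\frac{p_{\max}V^2}{3}D^3,\qquad \|\nabla F\|_\infty\le\kappa^4M^2V^2D^2 .$$
*If $K\ge N$ and $f^\star$ is convex or concave, every critical point of $F$ has zero loss.*

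**Gradient descent.** The quadratic gradient bound makes the slowdown of `GD` global.

**Proposition 1 (GD is slow from every start).** *If $\eta\kappa^4M^2V^2\le1$ and $D_0>0$, the `GD` iterates are partitions and satisfy $D_t\ge(D_0^{-1}+2t)^{-1}$. Hence $F(\boldsymbol b^t)=\Omega(t^{-3})$.*

Both statements are proved in Appendix A.

**Square-root gradients.** We now state the main result.

**Theorem 2 (Global geometric convergence of SR).** *There is an absolute constant $C$ with the following property. Let $f^\star$ be convex or concave, let $K\ge N$, and put $T_\star=\Lambda^{C\cdot900^K}$. From every initial partition and for all $t\ge0$, Algorithm 1 satisfies*
$$D_t\le(1-\lambda)^{t-T_\star},\qquad F(\boldsymbol b^t)\le\frac{p_{\max}V^2}{3}(1-\lambda)^{3(t-T_\star)} .\tag{2}$$

Neither $\lambda$ nor $T_\star$ depends on the initialization. For example, all boundaries may start arbitrarily close together in one segment. The rate $\lambda$ is also independent of $K$. Appendices B.1–B.4 contain the proof.

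**The effect of momentum.** When $K=N$, the eventual rate can be bounded more precisely.

**Theorem 3 (Asymptotic rate).** *Let $K=N$, let $p$ be Lipschitz, and put $c_{\min}=\min_k\alpha_k^2p(s_k)$. The $\alpha_k$ may have any signs. Every trajectory of Algorithm 1 with $D_t\to0$ satisfies $\limsup_tD_t^{1/t}\le r$, where $r$ is the largest root in $(0,1)$ of*
$$(1-r)^2(r^2-\beta)=\gamma\eta^2c_{\min}r^2 .\tag{3}$$

For $\beta=0$ this gives $r=1-\eta\sqrt{c_{\min}}$. Anonymous (2027) observes this factor in experiments with several boundaries, and states the bound $1-\eta\sqrt{c_{\min}}/2$. The proof is in Appendix B.5.

### 3.3 Arbitrary Targets and Additional Experts

When the initial boundaries are spread out, the shape assumption is unnecessary.

**Theorem 4 (Arbitrary targets).** *Let $K\ge N$ and let the $\alpha_k$ have any signs.*

*(a) If each open segment $(s_k,s_{k+1})$ with $1\le k\le N-2$ contains an initial boundary, then (2) holds.*

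*(b) If each of the $N$ open segments contains at least two initial boundaries, then for all $t\ge0$,*
$$D_t\le(1-2\lambda)^tD_0,\qquad F(\boldsymbol b^t)\le\frac{p_{\max}V^2}{3}(1-2\lambda)^{3t}.$$
*The hypothesis of (b) holds for the uniform grid when $K>2/\ell$. For sorted independent uniform boundaries, it holds with probability at least $1-\zeta$ when $K\ge2+(2/\ell)\log(2N/\zeta)$.*

For segments of comparable length, $O(N)$ experts on a grid or $O(N\log N)$ random experts therefore suffice. The proof is in Appendix B.6.

**Remark 1 (High-dimensional inputs).** Suppose that the router thresholds a fixed linear coordinate $S$ of an input $(S,Z)\in\mathbb R^d$, and that the experts are affine in all $d$ coordinates. Under the density condition of Appendix D, Theorems 1, 2 and 4 and Proposition 1 hold with $M=3\kappa\sqrt{p_{\max}}$ and $\mu=\sqrt{p_{\min}}/(3\kappa^3)$. The coordinates $S$ and $Z$ may be dependent, and $d$ enters only through the density bounds.

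## 4 SHARPNESS OF THE GLOBAL GUARANTEE

Two explicit families account for the restrictions in Theorem 2.

**Theorem 5 (Plateaus and traps).** *Let $p\equiv1$.*

*(a) Let $K=N\ge3$, $s_k=k/N$, $\alpha_1=1/(16N)$, and $\alpha_k=1/N$ for $k\ge2$. There is an initial partition such that, for all $(\eta,\beta)$ satisfying Assumption 3,*
$$F(\boldsymbol b^t)\ge10^{-5}N^{-5}\qquad\text{for all }t\le2^{2^{N-2}} .$$

*(b) Fix any kink locations, any nonconstant pattern of signs, and any $b^\circ\in(s_{N-1},1)$. There are slope gaps $\alpha_k$ with these signs such that $\inf_tF(\boldsymbol b^t)>0$ whenever $b_1^0>b^\circ$. This holds for every $K$ and all $(\eta,\beta)$ satisfying Assumption 3.*

**The transient is doubly exponential.** In (a), fix $\beta$ and take $\eta=\gamma/9$. This choice is admissible for every $N$ and gives $\Lambda=O(N^2)$. Let $T(N)$ be the supremum, over initial partitions, of the time needed to bring the loss below $10^{-5}N^{-5}$. Theorems 2 and 5 together give
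$$\log\log T(N)=\Theta(N).$$
In the construction, the first kink has no boundary and the spare boundary lies in the last segment. The residual that attracts the spare boundary is roughly squared by each cell in between. Appendix C proves both parts.

## 5 DISCUSSION AND LIMITATIONS

**Scope of the model.** We retain hard routing, population gradients, exact expert fitting and a fixed routing direction. The results give no guarantee for soft top-$k$ gates, stochastic gradients or language-model training, and we report no experiments.

**Constants and learning rates.** The bounds on the transient match at the scale of $\log\log T$. The base 900 is not optimized, and the lower bound concerns a worst-case initialization. Assumption 3 uses the total slope variation $V$ and the bound $p_{\max}$. It is therefore generally stricter than the local condition of Anonymous (2027), which involves only $\max_k\alpha_k^2p(s_k)$.

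## 6 CONCLUSION

For convex or concave targets, the geometric convergence of square-root routing is global, and it persists under momentum and overparameterization. With exactly as many experts as segments, it can be preceded by a doubly exponential plateau. Additional well-spread experts eliminate the plateau and extend the guarantee to every continuous piecewise linear target.

## A PROOFS FOR THE GLOBAL ROUTING GEOMETRY

### A.1 Residuals at the ends of a cell

Let $I=[a,b]$ have width $w$ and fitted expert $\widehat h$. Define
$$A(I)=\sqrt{p(a)}\,|(f^\star-\widehat h)(a)|,\qquad B(I)=\sqrt{p(b)}\,|(f^\star-\widehat h)(b)| .$$
Equation (1) reads $\partial_jF=B(I_j)^2-A(I_{j+1})^2$.

A kink is *inside* $I$ if it lies in $(a,b)$. For such a kink put $y_k=s_k-a$ and $z_k=b-s_k$. Let $D(I)=\max_k\min\{y_k,z_k\}$, with $D(I)=0$ if no kink is inside. Then $D(\boldsymbol b)=\max_jD(I_j)$. All sums in this subsection run over the kinks inside $I$.

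**Lemma 1 (End residuals).** *We have $A(I)=|\sum_k\alpha_k\psi_k|$, where $\psi_k$ depends only on $I$, $s_k$ and $p$, and:*

1. *$|\psi_k|\le M\min\{y_k,\ \kappa^2z_k^2/w\}$.*
2. *$|\sum_k\omega_k\psi_k|\ge\mu\sum_k\omega_ky_kz_k^2/w^2$ for all $\omega_k\ge0$.*
3. *$0\le y_k-\psi_k/\sqrt{p(a)}\le2\kappa^2y_k^2/w$.*

*The same statements hold for $B(I)$ after exchanging $a$ with $b$ and $y_k$ with $z_k$.*

*Proof.* The residual is linear in the target and vanishes on affine functions. Up to an affine function, $f^\star$ equals $\sum_k\alpha_k\phi_k$ on $I$, where $\phi_k(x)=(s_k-x)_+$. Let $\widehat\phi_k$ be the fit of $\phi_k$ and set $\psi_k=\sqrt{p(a)}\,(y_k-\widehat\phi_k(a))$.

Let $h_{x_1,x_2}$ be the line interpolating $\phi_k$ at $x_1$ and $x_2$. Cramer's rule for the normal equations gives Jacobi's formula
$$\widehat\phi_k=\frac{\iint_{I^2}h_{x_1,x_2}\,(x_1-x_2)^2p(x_1)p(x_2)\,dx_1dx_2}{\iint_{I^2}(x_1-x_2)^2p(x_1)p(x_2)\,dx_1dx_2}.$$
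Since $\phi_k$ is convex, nonincreasing and nonnegative, $0\le h_{x_1,x_2}(a)\le y_k$. Thus both $\widehat\phi_k(a)$ and $y_k-\widehat\phi_k(a)$ are averages of nonnegative quantities.

The normalized weights are within a factor $\kappa^2$ of those for a constant density. For a constant density, the normal equations give
$$y_k-\widehat\phi_k(a)=y_kz_k^2/w^2 .\tag{4}$$
For general $p$ we therefore have
$$\kappa^{-2}\frac{y_kz_k^2}{w^2}\le y_k-\widehat\phi_k(a)\le\kappa^2\frac{y_kz_k^2}{w^2},\qquad 0\le\widehat\phi_k(a)\le\kappa^2y_k\Big(1-\frac{z_k^2}{w^2}\Big)\le\frac{2\kappa^2y_k^2}{w}.$$
All three claims follow. □

Part 1 implies
$$A(I)+B(I)\le MVw,\qquad \max\{A(I),B(I)\}\le\kappa^2MV\,D(I).\tag{5}$$
Also $y_kz_k/w\ge\frac12\min\{y_k,z_k\}$ and $w\le1$. For a convex or concave target, part 2 therefore gives
$$\min\{A(I),B(I)\}\ge\tfrac12\mu\alpha_{\min}D(I)^2 .\tag{6}$$

### A.2 Proofs of Theorem 1 and Proposition 1

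**Step 1. Bound the loss and the gradient.** In each cell, represent each inside kink by the hinge supported between that kink and the nearer end of the cell. This hinge has squared $L^2(p)$ norm at most $p_{\max}D^3/3$. The triangle inequality and summation over cells give the upper bound on $F$.

For the lower bound, take a kink $s_k$ attaining $D$ and put $\delta=\min\{D,\ell\}$. The interval $(s_k-\delta,s_k+\delta)$ lies in one cell. On it, $f^\star$ is an affine function plus $\alpha_k|x-s_k|/2$. The best affine approximation of $|x|$ on $(-\delta,\delta)$ is the constant $\delta/2$, with squared error $\delta^3/6$. Hence $F\ge p_{\min}\alpha_k^2\delta^3/24$. The gradient bound follows from (5).

**Step 2. Exclude other critical points.** If $K\ge N$, some cell has no kink inside. If $F>0$, some cell has one. There are then two adjacent cells of different types. At their common boundary one residual is zero and the other is nonzero by (6), so $\nabla F\ne0$.

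**Step 3. Bound the progress of GD.** By (5), a step reduces the width $w$ of a cell by at most $\eta(A^2+B^2)\le w^2<w$. The iterates are therefore partitions. Each boundary moves by at most $D_t^2$, so $D_{t+1}\ge D_t-D_t^2$. Since $D_t\le1/2$, this yields $D_{t+1}^{-1}\le D_t^{-1}+2$. □

## B CONVERGENCE OF SQUARE-ROOT ROUTING

Let $v_j^t=b_j^{t+1}-b_j^t$ and $\Phi(v)=v|v|$. Define the rightward and leftward *forces* on boundary $j$ by $R_j=\eta A(I_{j+1})$ and $L_j=\eta B(I_j)$. Algorithm 1 becomes
$$\Phi(v_j^t)=\beta\,\Phi(v_j^{t-1})+\gamma\big[(R_j^t)^2-(L_j^t)^2\big],\qquad v_j^{-1}=0,\tag{7}$$
with $v_0^t=v_K^t=0$. Every statement below has a mirror image under $x\mapsto1-x$.

Since $\theta\le\gamma\le1$, $\mu\le M/\kappa^2$ and $\ell\le1/2$, we have
$$\lambda\le\gamma/(8\kappa^2),\qquad \Lambda\ge\max\{16\kappa^2/\gamma,\ 8/\ell,\ 2/\lambda\}.\tag{8}$$
Put $(\sigma,\rho)=(\theta,0)$ if $\beta=0$, and $(\sigma,\rho)=(\frac14,\,1-\frac23\gamma)$ if $\beta>0$. In both cases $\sigma<1$.

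### B.1 A barrier inequality

**Lemma 2.** *Let $\beta>0$ and $0<\vartheta\le\gamma/6$. Suppose that, on a time interval beginning at $t_0$, nonnegative sequences satisfy*
$$Y_{t+1}\ge Y_t-U_t,\qquad U_t^2\le\beta U_{t-1}^2+\gamma(\vartheta^2Y_t^2+e_t).$$
*Then on that interval*
$$U_t^2\le2\vartheta^2Y_t^2+\rho^{t-t_0}U_{t_0-1}^2+\gamma\sum_{i=t_0}^t\rho^{t-i}e_i .$$

*Proof.* Let $H_t=U_t^2-2\vartheta^2Y_t^2$. Initially $H_{t_0}\le U_{t_0-1}^2+\gamma e_{t_0}$. Next,
$$Y_{t+1}^2\ge Y_t^2-2Y_tU_t\ge(1-\vartheta)Y_t^2-U_t^2/\vartheta .$$
It follows that
$$\begin{aligned}H_{t+1}&\le\beta U_t^2-(2-\gamma)\vartheta^2Y_{t+1}^2+\gamma e_{t+1}\\&\le(\beta+2\vartheta)U_t^2-(2-\gamma)(1-\vartheta)\vartheta^2Y_t^2+\gamma e_{t+1}.\end{aligned}$$
Since $\beta+2\vartheta\le\rho$ and $(2-\gamma)(1-\vartheta)\ge2\rho$, we obtain $H_{t+1}\le\rho H_t+\gamma e_{t+1}$. Iterating proves the lemma. □

**Lemma 3 (Order and barriers).** *Let the $\alpha_k$ have any signs.*

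*(a) Every iterate is a partition. In particular, $|v_j^t|\le1$.*

*(b) Let $s\in\mathbb R$ and $e_t\ge0$. Suppose that $(R_j^t)^2-(L_j^t)^2\le\theta^2(s-b_j^t)_+^2+e_t$ on a time interval beginning at $t_0$. Then on that interval*
$$v_j^t\le\sigma(s-b_j^t)_+ +\xi_t,\qquad \xi_t=\Big(\rho^{t-t_0}(v_j^{t_0-1})^2+\gamma\sum_{i=t_0}^t\rho^{t-i}e_i\Big)^{1/2},$$
*where $0^0=1$.*

*Proof.* (a) Assume that the iterates up to time $t$ are partitions. Let $w_t$ be the width of $I_j$, and let $P_t=(v_{j-1}^t)_+$ and $Q_t=(-v_j^t)_+$ be the inward steps of its ends. If $\beta=0$, (5) gives $P_t+Q_t\le\theta w_t<w_t$.

If $\beta>0$, put $U_t=\sqrt{2(P_t^2+Q_t^2)}\ge P_t+Q_t$. By (5) and (7), $U_t^2\le\beta U_{t-1}^2+2\gamma\theta^2w_t^2$. Apply Lemma 2 from time $0$ with $Y_t=w_t$, $e_t=0$ and $\vartheta=\sqrt2\theta\le\gamma/6$. It gives $U_t\le2\theta w_t<w_t$. In both cases $w_{t+1}>0$.

(b) For $\beta=0$ this is immediate from (7). For $\beta>0$, apply Lemma 2 with $Y_t=(s-b_j^t)_+$, $U_t=(v_j^t)_+$ and $\vartheta=\theta$, and use $\sqrt2\theta\le\frac14$. □

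When $t_0=0$ and $e_t\equiv0$, we have $\xi_t=0$. In that case $b_j\le s$ is preserved, and so is $b_j<s$.

### B.2 Reaching a neighborhood of zero loss

An *$\varepsilon$-window* is a finite set of at least $1/\varepsilon$ consecutive times. In this subsection $\varepsilon\le\Lambda^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. By (8), a fixed positive power of $\varepsilon$ then absorbs constants and fixed powers of $\Lambda$. Put
$$\varepsilon'=\varepsilon^{1/30},\qquad W=\lceil\varepsilon^{-1/6}\rceil .$$

**Lemma 4 (Locating and spreading an almost exact cell).** *Let $J$ be an $\varepsilon$-window and let $1\le j<K$.*

*(a) Suppose $b_{j+1}\le s_{k+1}+\varepsilon$ throughout $J$, where $1\le k<N$. Then $J$ contains an $\varepsilon'$-window on which either $b_j\le s_k+\varepsilon'$ throughout, or $D(I_{j+1})\le\varepsilon'$ throughout.*

*(b) Suppose $f^\star$ is convex or concave and $D(I_{j+1})\le\varepsilon$ throughout $J$. Then $J$ contains an $\varepsilon'$-window on which $D(I_j)\le\varepsilon'$ and $|v_j|\le\varepsilon'$. The same holds with $I_j$ and $I_{j+1}$ exchanged.*

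*Proof.* **Step 1. Forget the initial momentum.** Suppose that, for some $s$,
$$R_j^2\le\theta^2(s-b_j)_+^2+\Lambda\varepsilon\quad\text{throughout }J.\tag{9}$$
Let $J'$ consist of the last $2W$ times of $J$. These occur at least $1/(2\varepsilon)$ steps after $J$ begins. On $J'$, Lemma 3(b) holds with
$$\xi_t^2\le e^{-\gamma/(3\varepsilon)}+\tfrac32\Lambda\varepsilon\le2\Lambda\varepsilon\le\varepsilon^{2/3}.$$
Hence
$$v_j\le(s-b_j)_+ +\varepsilon^{1/3}\quad\text{throughout }J'.\tag{10}$$

**Step 2. Prove (a).** We bound $R_j$ by Lemma 1(1). Kinks of index at most $k$ contribute at most $\theta(s_k-b_j)_+$ in total. If $s_{k+1}$ is inside $I_{j+1}$, it is within $\varepsilon$ of the right end and contributes at most $\kappa^2\varepsilon$. No later kink is inside, because $\varepsilon<\ell$. Squaring gives (9) with $s=s_k$. By (10), $(b_j-s_k)_+$ grows by at most $\varepsilon^{1/3}$ per step on $J'$.

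If $b_j\ge s_k$ at each of the first $W$ times of $J'$, then $I_{j+1}\subset[s_k,s_{k+1}+\varepsilon]$ and $D(I_{j+1})\le\varepsilon$ at those times. Otherwise $b_j<s_k$ at one of them. For the next $W$ times we then have $b_j\le s_k+W\varepsilon^{1/3}\le s_k+\varepsilon'$. Since $W\ge1/\varepsilon'$, either case gives the required window.

**Step 3. Prove (b).** By (5), $R_j\le\kappa^2\varepsilon$, so (9) holds with $s=0$. Thus $v_j\le\varepsilon^{1/3}$ on $J'$. The net displacement of $b_j$ is at least $-1$, which gives
$$\sum_{t\in J'}|v_j^t|=2\sum_{t\in J'}(v_j^t)_+-\sum_{t\in J'}v_j^t\le4W\varepsilon^{1/3}+1\le2 .$$
Because $\frac16-\frac1{30}>\frac18$, the set $J'$ contains at least $2\varepsilon^{-1/8}$ disjoint blocks of $\lceil1/\varepsilon'\rceil+1$ consecutive times. On one of these blocks, $|v_j|\le\varepsilon^{1/8}\le\varepsilon'$ throughout.

Discard the first time of that block. At the remaining times, (7) yields
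$$L_j^2\le R_j^2+2\varepsilon^{1/4}/\gamma\le\Lambda^2\varepsilon^{1/4}.$$
By (6), $L_j\ge D(I_j)^2/\Lambda$. Therefore $D(I_j)\le\Lambda\varepsilon^{1/16}\le\varepsilon'$. The last claim is the mirror image. □

### B.3 Contraction near zero loss

The next lemma allows several boundaries to cluster around one kink and to cross it.

**Lemma 5.** *There is an absolute constant $C_1$ such that the following holds for any signs and any $K$. If $\delta_0\le\Lambda^{-C_1}$, $D_{t_0}\le\delta_0^{3/2}$ and $\|\boldsymbol v^{t_0-1}\|_\infty\le\delta_0^{3/2}$, then $D_{t_0+t}\le\delta_0(1-\lambda)^t$ for all $t\ge0$.*

*Proof.* Shift time so that $t_0=0$. Put $q=1-\lambda$ and $\delta_i=\delta_0q^i$. By (8),
$$q\ge7/8,\qquad q^2-\beta\ge\gamma/2,\qquad q^3-\rho\ge\gamma/4 .$$
We write $O_\Lambda(Y)$ for a quantity of absolute value at most $\Lambda^cY$, where $c$ is absolute and independent of $C_1$ and of time. Assume inductively that $D_i\le\delta_i$ for $0\le i\le t$.

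**Step 1. Bound the total movement.** By (5) and (7), for every $j$ and $i\le t$,
$$|v_j^i|^2\le\beta^{i+1}\delta_0^3+\gamma\kappa^4\sum_{l=0}^i\beta^{i-l}\delta_l^2=O_\Lambda(\delta_i^2).$$
Each boundary has therefore travelled a total distance $O_\Lambda(\delta_0)$. This is at most $\ell/4$ when $C_1$ is large.

Fix a kink $s$. Let $b_j^t$ be a nearest point of the partition at time $t$, and put $X=|s-b_j^t|\le\delta_t<\ell/4$. Then $1\le j<K$, and $|b_j^i-s|\le\ell/2$ for all $0\le i\le t$.

**Step 2. Separate this kink from the others.** Consider any other kink inside a cell adjacent to $b_j^i$. It is at distance at least $\ell/2>\delta_i$ from $b_j^i$, so it lies within $\delta_i$ of the opposite end of that cell. By Lemma 1(1), all such kinks together contribute at most $2\kappa^2\delta_i^2/\ell$ to either force.

The kink $s$ contributes at most $\min\{\theta(s-b_j^i)_+,\kappa^2\delta_i\}$ to $R_j^i$. Hence
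$$(R_j^i)^2\le\theta^2(s-b_j^i)_+^2+O_\Lambda(\delta_i^3),$$
and the mirror bound holds for $L_j^i$. Lemma 3(b) and $q^3-\rho\ge\gamma/4$ now give, for $0\le i\le t$,
$$-\sigma(b_j^i-s)_+-\xi_i\le v_j^i\le\sigma(s-b_j^i)_+ +\xi_i,\qquad \xi_i=O_\Lambda(\delta_i^{3/2}).\tag{11}$$

**Step 3. Bound momentum in the wrong direction.** By symmetry, assume $b_j^t\le s$. Suppose $\beta>0$ and $t\ge1$. Then $(b_j^{t-1}-s)_+\le(-v_j^{t-1})_+$, and (11) with $\sigma=\frac14$ gives $(-v_j^{t-1})_+\le\frac43\xi_{t-1}$. For $t=0$ we use the hypothesis on the initial step instead. In all cases,
$$\beta\,\Phi(v_j^{t-1})\ge-O_\Lambda(\delta_t^3).$$

**Step 4. Contract the distance.** If $X>0$, then $s$ is inside $I_{j+1}$, and $b_j^t$ is a nearer end of this cell. By Lemma 1(2), the contribution of $s$ to $R_j^t$ has size at least $\eta\mu\alpha_{\min}X/4=2\lambda X/\sqrt\gamma$. Step 2 then gives
$$R_j^t\ge2\lambda X/\sqrt\gamma-O_\Lambda(\delta_t^2),\qquad L_j^t=O_\Lambda(\delta_t^2).$$
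These bounds also hold when $X=0$. Substituting in (7), we get $\Phi(v_j^t)\ge(2\lambda X)^2-O_\Lambda(\delta_t^3)$.

For $G,E\ge0$, the inequality $\Phi(v)\ge G^2-E^2$ implies $v\ge G-2E$. Together with (11), this gives
$$2\lambda X-O_\Lambda(\delta_t^{3/2})\le v_j^t\le X+O_\Lambda(\delta_t^{3/2}).$$
For large $C_1$, it follows that
$$|b_j^{t+1}-s|\le(1-2\lambda)\delta_t+O_\Lambda(\delta_t^{3/2})\le(1-\lambda)\delta_t .$$
The kink $s$ was arbitrary, so $D_{t+1}\le\delta_{t+1}$. □

### B.4 Proof of Theorem 2

Let $C=\max\{C_0,\frac32C_1\}$, $\varepsilon_\star=\Lambda^{-C}$ and $\varepsilon_0=\varepsilon_\star^{900^K}=1/T_\star$. Begin with the $\varepsilon_0$-window $\{0,\dots,\lceil T_\star\rceil-1\}$. We apply Lemma 4 fewer than $2K$ times. Each application replaces the current scale $\varepsilon$ by $\varepsilon^{1/30}$, so every scale is at most $\varepsilon_\star$. The windows are nested, so all earlier bounds persist.

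**Step 1. Find one almost exact cell.** We have $b_K=s_N=1$. Apply Lemma 4(a) to
$$(j,k)=(K-1,N-1),\ (K-2,N-2),\ \dots,\ (K-N+1,1),$$
stopping as soon as its second alternative occurs. All indices are valid because $K\ge N$. The first alternative at one stage is the hypothesis of the next.

If we stop, some fixed cell satisfies $D(I_i)\le\varepsilon$ throughout the current window. If we never stop, then $b_1\le b_{K-N+1}\le s_1+\varepsilon$ throughout the final window, so $D(I_1)\le\varepsilon$ there.

**Step 2. Spread to all cells.** Starting from that cell, apply Lemma 4(b) successively to every cell on its left. Then apply the mirror statement successively to every cell on its right. Each of the $K-1$ boundaries is treated once. On the resulting window, $D_t\le\varepsilon_\star$ and $\|\boldsymbol v^t\|_\infty\le\varepsilon_\star$.

**Step 3. Enter the geometric phase.** This window contains two consecutive times $t_0-1$ and $t_0\le T_\star$. Lemma 5 with $\delta_0=\varepsilon_\star^{2/3}$ gives $D_t\le(1-\lambda)^{t-t_0}$ for $t\ge t_0$. For earlier times we use $D_t\le1$. This proves the first bound in (2), and Theorem 1 gives the second. □

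### B.5 Proof of Theorem 3

**Step 1. Identify the limiting ratio.** Define the nondecreasing map
$$\Psi(\omega)=\Big(\beta\frac{\omega^2}{(1-\omega)^2}+\gamma\eta^2c_{\min}\Big)^{1/2},\qquad 0\le\omega<1,$$
and put $\tau_0=0$, $\tau_{i+1}=\Psi(\tau_i)$. Note that $\eta^2c_{\min}\le\theta^2$. If $\beta=0$, the map is a constant smaller than $1$. If $\beta>0$, then $(1-\sqrt2\theta)^2\ge1-\gamma/3$ and $\beta\le(1-\gamma/3)(1-\gamma/2)$, so $\Psi(\sqrt2\theta)\le\sqrt2\theta$.

In both cases $\tau_i$ increases to the least fixed point of $\Psi$, which is $1-r$ by (3). Moreover $r^3>\rho$. For $\beta>0$ this follows from $r^3\ge1-3\sqrt2\theta\ge1-\gamma/2$.

**Step 2. Reduce to one boundary.** Since $D_t\to0$, (5) and (7) give $\boldsymbol v^t\to0$. Lemma 5 then shows $q_\star:=\limsup_tD_t^{1/t}<1$. Suppose $q_\star>r$, and choose $q\in(q_\star,1)$ with $q^{5/4}<q_\star$. Then $D_t=O(q^t)$.

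Because $K=N$, for large $t$ the boundary nearest to $s_k$ is $b_k^t$, and all cells have width at least $\ell/2$. Fix $k$. Let $X_t=|b_k^t-s_k|$, and let $U_t$ be the signed step toward $s_k$. The derivation of (11) applies at all large times with $\xi_t=O(q^{3t/2})$, since $q^3>\rho$. Thus $X_{t+1}\le X_t+\xi_t$, and a step that crosses $s_k$ ends within $\xi_t$ of it.

By Lemma 1(1), Lemma 1(3) and the Lipschitz property of $p$, the difference of squared forces toward $s_k$ is $\eta^2\alpha_k^2p(s_k)X_t^2+O(q^{3t})$.

**Step 3. Iterate the ratio.** Fix $i$, and consider large $t$ with $X_t\ge q^{5t/4}$. By Step 2, at times $t-i,\dots,t$ the boundary stays on one side of $s_k$, at distance at least $q^{5t/4}/2$. At these times the ratios $\omega_l=U_l/X_l$ lie in $[-o(1),\sigma+o(1)]$.

Divide (7) by $X_l^2$ and use $X_l=(1-\omega_{l-1})X_{l-1}$. This gives
$$\omega_l\ge\Psi\big((\omega_{l-1})_+\big)-o(1),\qquad t-i<l\le t .$$
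Hence $\omega_t\ge\tau_i-o(1)$. Including the case $X_t<q^{5t/4}$, we obtain for all large $t$
$$X_{t+1}\le(1-\tau_i+o(1))X_t+2q^{5t/4}.$$
This holds for every $k$, so $q_\star\le\max\{1-\tau_i,q^{5/4}\}$. Letting $i\to\infty$ gives $q_\star\le\max\{r,q^{5/4}\}<q_\star$, a contradiction. □

### B.6 Proof of Theorem 4

**Step 1. Keep boundaries in their segments.** Under the hypothesis of (a), we show by induction that every boundary starting in an open segment stays there. If this holds up to time $t$, each cell has at most one kink inside. For $b_j\in(s_k,s_{k+1})$, Lemma 1(1) then gives $R_j\le\theta(s_{k+1}-b_j)$ and $L_j\le\theta(b_j-s_k)$. Lemma 3(b) and its mirror image, with $\xi_t=0$, extend the claim to time $t+1$.

**Step 2. Remove the signs.** If a cell has at most one kink inside, its loss and its forces do not depend on the sign of the slope gap. By induction, the trajectory and its losses coincide with those for the convex target with gaps $|\alpha_k|$. Theorem 2 proves (a).

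**Step 3. Remove the transient.** Under (b), Step 1 shows that each kink $s$ stays inside one fixed cell $[b_j,b_{j+1}]$. Both ends of this cell are trainable, and neither neighboring cell has a kink inside. Thus $L_j=0$ at all times, and (7) gives $v_j\ge\sqrt\gamma R_j$.

If $b_j$ is the end nearer to $s$, Lemma 1(2) yields $v_j\ge2\lambda(s-b_j)$, and the step does not cross $s$. The other case is symmetric. Hence $D_{t+1}\le(1-2\lambda)D_t$, and Theorem 1 bounds the loss.

**Step 4. Check the initializations.** An open interval longer than $2/K$ contains two points of the uniform grid. For random boundaries, take two disjoint groups of $\lfloor(K-1)/2\rfloor$ samples. The probability that some group misses some segment is at most $2Ne^{-\ell(K-2)/2}\le\zeta$. □

## C PROOF OF THEOREM 5

Here $\kappa=M=\mu=1$ and $\theta=\eta V$. By (4), a unit hinge has residual $yz^2/w^2$ at the left end of its cell and $y^2z/w^2$ at the right end.

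### C.1 A doubly exponential plateau

Put $\ell=\alpha=1/N$, so that $\eta\alpha\le\theta<1$. Let $a_j=\frac18\,2^{-2^{j-1}}$. Then $a_1=1/16$ and $a_{j+1}=8a_j^2$. Initialize
$$b_j^0=s_{j+1}\quad(1\le j\le N-2),\qquad b_{N-1}^0=1-\ell/4 .$$
We prove by induction that, for $t\le1/a_{N-1}$,
$$s_{j+1}-a_j\ell\le b_j^t\le s_{j+1}\quad(1\le j\le N-2),\qquad b_{N-1}^t\ge1-\ell/2 .\tag{12}$$

**Step 1. Estimate the forces.** Under (12), the cell $I_N$ has no kink inside. For $j<N$, only $s_j$ can be inside $I_j$, and its distance from the right end is at least $\ell/2$. For $j\ge2$, its distance from the left end is at most $a_{j-1}\ell$, so $L_j\le2\eta\alpha\ell a_{j-1}^2$. For the first cell, $L_1\le\eta(\alpha/16)\ell/4$. In both cases,
$$L_j\le\eta\alpha\ell a_j/4 .\tag{13}$$
For $j\le N-2$, put $y=s_{j+1}-b_j\in[0,\ell/16]$. In the cell $I_{j+1}$ we have $z/w\ge8/9$, and therefore
$$\eta\alpha y/2\le R_j\le\eta\alpha y .\tag{14}$$

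**Step 2. Confine the first $N-2$ boundaries.** By (14) and Lemma 3(b), the inequality $b_j\le s_{j+1}$ is preserved. Let $Y=a_j\ell-y$ be the distance to the lower limit in (12). If $y\ge a_j\ell/2$, then $R_j\ge L_j$ by (13) and (14). Otherwise $Y\ge a_j\ell/2$, so $L_j\le\theta Y$. Thus $L_j^2-R_j^2\le\theta^2Y^2$ in both cases. The mirror image of Lemma 3(b) preserves the lower limit.

**Step 3. Bound the speed of the last boundary.** We have $R_{N-1}=0$. Equations (7) and (13) give $|v_{N-1}|\le\ell a_{N-1}/4$. Within $1/a_{N-1}=8\cdot2^{2^{N-2}}$ steps, this boundary moves by at most $\ell/4$. This completes the induction.

Under (12), the interval $(s_1-\ell/2,s_1+\ell/2)$ contains no point of the partition, so $D_t\ge\ell/2$. Theorem 1 gives
$$F(\boldsymbol b^t)\ge\frac1{24}\Big(\frac1{16N}\Big)^2\Big(\frac1{2N}\Big)^3>10^{-5}N^{-5}.\qquad\square$$

### C.2 An open set of trapped initializations

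For $b>s_{N-1}$, the residual at the right end of the cell $[0,b]$ is
$$E(b)=\sum_k\alpha_k\frac{s_k^2(b-s_k)}{b^2}.$$
Every fraction is positive and both signs occur among the $\alpha_k$. We can therefore choose nonzero magnitudes so that $E(b^\circ)=0$.

The derivative of the $k$th fraction is $s_k^2(2s_k-b)/b^3$, which has absolute value at most $1$ for $b\ge s_k$. Hence $L_1=\eta|E(b_1)|\le\theta(b_1-b^\circ)$ whenever $b_1>b^\circ$. By induction and the mirror image of Lemma 3(b), $b_1^t>b^\circ$ for all $t$. Thus $D_t\ge\min\{s_1,b^\circ-s_{N-1}\}>0$, and Theorem 1 bounds the loss away from zero. □

## D HIGH-DIMENSIONAL INPUTS WITH PARALLEL BOUNDARIES

**Assumption 4.** *The input $(S,Z)\in[0,1]\times\mathbb R^{d-1}$ has law $\varrho(s,\boldsymbol z)\,ds\,\nu(d\boldsymbol z)$. The probability measure $\nu$ has finite nonsingular covariance. The function $\varrho$ is continuous in $s$ and satisfies $0<p_{\min}\le\varrho\le p_{\max}$. The target is $f^\star(S)$ plus a linear function of $Z$. Expert $j$ is the least-squares affine function of $(S,Z)$ on $\{S\in I_j\}$.*

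Taking $\nu$ uniform on a compact set with nonempty interior covers the setting of Anonymous (2027, Appendix B.3).

**Proposition 2.** *Under Assumption 4, Theorems 1, 2 and 4 and Proposition 1 hold with $M=3\kappa\sqrt{p_{\max}}$ and $\mu=\sqrt{p_{\min}}/(3\kappa^3)$.*

*Proof.* After an affine change of $Z$, the measure $\nu$ is centered and has identity covariance. Define $A(I)$ as the norm in $L^2(\varrho(a,\cdot)\nu)$ of the residual on $\{S=a\}$, and define $B(I)$ likewise. Differentiating the loss again gives $\partial_jF=B(I_j)^2-A(I_{j+1})^2$. The hinge residuals $\psi_k$ are now vectors in this Hilbert space. We verify parts 1 and 2 of Lemma 1 for their norms.

Write $|h|_s$ for the $L^2(\nu)$ norm of $h(s,\cdot)$, and $\|h\|$ for the $L^2$ norm under the input law restricted to $\{S\in I\}$. An affine function of one variable satisfies $\max_Ih_0^2\le(4/w)\int_Ih_0^2$. For affine $h=h_0(s)+\boldsymbol c^\top\boldsymbol z$ we have $|h|_s^2=h_0(s)^2+|\boldsymbol c|^2$, and hence
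$$\max_{s\in I}|h|_s^2\le\frac{4\|h\|^2}{wp_{\min}} .\tag{15}$$

**Step 1. Prove the upper bounds.** Let $h$ be the fit of $\phi_k=(s_k-S)_+$. Orthogonality gives
$$\|h\|^2=\langle\phi_k,h\rangle\le\tfrac12p_{\max}y_k^2\max_{s\in I}|h|_s .$$
By (15), $\max_s|h|_s\le2\kappa y_k^2/w$. Therefore $|\phi_k-h|_a\le3\kappa y_k$.

The hinge $(S-s_k)_+$ has the same residual and vanishes at $a$. The same calculation for this hinge gives $|\phi_k-h|_a\le2\kappa z_k^2/w$. Multiplying by $\sqrt{p_{\max}}$ proves part 1.

**Step 2. Prove the lower bound.** Let $\phi=\sum_k\omega_k\phi_k$ with $\omega_k\ge0$, and let $h=h_0+\boldsymbol c^\top\boldsymbol z$ be its fit. Let $\Pi$ denote one-dimensional affine least squares on $I$ under the marginal density of $S$. This density also lies in $[p_{\min},p_{\max}]$.

The normal equations for the features $1$ and $S$ give $h_0=\Pi\phi-\Pi\chi$, where $\chi(s)=\mathbb E[\boldsymbol c^\top Z\mid S=s]$. The conditional density of $Z$ with respect to $\nu$ is at most $\kappa$, so $|\chi|\le\sqrt\kappa\,|\boldsymbol c|$. Since $\|\Pi\chi\|\le\|\chi\|$, (15) gives $|\Pi\chi(a)|\le2\kappa|\boldsymbol c|$. Hence
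$$|(\phi-\Pi\phi)(a)|\le|\phi(a)-h_0(a)|+2\kappa|\boldsymbol c|\le3\kappa\,|\phi-h|_a .$$
By the proof of Lemma 1, the left side is at least $\kappa^{-2}\sum_k\omega_ky_kz_k^2/w^2$. Multiplying by $\sqrt{p_{\min}}/(3\kappa)$ proves part 2.

**Step 3. Transfer the results.** The upper loss bound of Appendix A.2 involves only the marginal density of $S$. The lower loss bound applies for each fixed $\boldsymbol z$ and integrates against $\nu$. All other arguments for the four listed results use only parts 1 and 2 of Lemma 1, the triangle inequality, and $\mu\le M/\kappa^2$. They therefore apply unchanged. □
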